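# The cost of forbidding split deliveries in inventory routing when storage exceeds a vehicle load

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst-case ratio between the optimal costs of unsplit and split deliveries in the inventory routing problem when customers can store more than a vehicle load. We assume at least as many vehicles as customers, and that each customer's demand in a period fits in one vehicle. Under the maximum level policy, if the supplier's unit holding cost is at most $\alpha\ge1$ times that of each customer, the ratio is at most $\max\{11/4,\alpha\}$. The bound improves to $\max\{5/2,\alpha\}$ for two periods and to $\max\{2,\alpha\}$ for nondecreasing demands. The last two bounds are tight. The first is tight if $\alpha\ge11/4$ or if routing costs may be asymmetric, and symmetric instances without holding costs exceed $2.695$. Under the order-up-to level policy, suppose that filling every customer in every period without splitting is feasible, and that each customer's unit holding cost is at most $\beta\ge1$ times the supplier's. Then the worst-case ratio is exactly $\max\{3,\beta\}$. In particular, the published bound of 2 for this policy does not hold for large storage.

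**KEYWORDS**

inventory routing, maximum level, order-up-to level, split deliveries, worst-case analysis

## 1 | INTRODUCTION

In the inventory routing problem (IRP), a supplier chooses when to visit its customers, how much to deliver and which routes to use. The objective is to minimize routing and inventory costs over a finite horizon. Under the maximum level (ML) policy, a visit may deliver any quantity that fits in the customer's storage. Under the order-up-to level (OU) policy, it must fill that storage. We refer to [3] for the basic model and to [5] for a survey. Most models allow one visit per customer per period, and we are interested in what this restriction can cost.

For a single period the answer is known. Split deliveries were studied by Dror and Trudeau [7], and Archetti et al. [2] proved that forbidding them at most doubles the optimal cost. They obtained the same factor for demands above the vehicle capacity $Q$, when each customer is visited the minimum possible number of times. Jiao and Ravi [8] proved a factor 2 for a multi-period problem with one customer, in which a day's demand may not be divided but several trips per day are allowed. Bertazzi et al. [4] analyzed the worst case of restricted route sets in a periodic IRP with split deliveries.

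The closest work is by Dinh, Archetti and Bertazzi [6]. For the ML policy, they proved that the ratio of unsplit to split cost is at most 2 if every maximum inventory level $U_i$ is at most $Q$, and that it is unbounded otherwise. For the OU policy, they stated the bound 2 for all instances, arguing that unsplit solutions exist only if $U_i\le Q$.

In their unbounded example, storage is free at the customers and costly at the supplier, and the two solutions have the same routing cost. This raises a question: *if storage exceeds a vehicle load but holding costs are comparable, is the ratio bounded, and is it still 2?* The single-period theorem cannot be applied period by period. A split solution may now deliver more than $Q$ to a customer in one period, and an unsplit solution has to move part of that quantity to other periods.

We show that the ratio is bounded and that it is generally larger than 2. Throughout, there are at least as many vehicles as customers and no customer demand exceeds $Q$ in any period. The holding cost parameters $\alpha$ and $\beta$ are as in the abstract. Our contributions are the following:

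- For ML with nondecreasing demands, and hence with the constant demands of the benchmark instances [3], the worst-case ratio is exactly $\max\{2,\alpha\}$, whatever the storage capacities.
- For ML with arbitrary demands, the ratio is at most $\max\{11/4,\alpha\}$. This is tight if $\alpha\ge 11/4$ or if routing costs may be asymmetric.
- For ML with symmetric routing costs, the worst-case ratio for two periods is exactly $\max\{5/2,\alpha\}$. With four periods it exceeds $2.695$. We do not determine its exact value for longer horizons when $\alpha<11/4$.
- For OU, if filling every customer in every period without splitting is feasible, the worst-case ratio is exactly $\max\{3,\beta\}$. Thus Theorem 2 of [6] needs $U_i\le Q$ as a hypothesis. Feasibility does not imply this condition when initial inventories are positive.

Section 2 describes the problem and Section 3 formulates it in cumulative quantities. Section 4 contains the worst-case analysis, and Section 5 concludes.

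## 2 | PROBLEM DESCRIPTION

We use the model of [6]. Node 0 is the supplier, $N'=\{1,\dots,n\}$ is the set of customers and $T=\{1,\dots,H\}$ is the set of periods. Node $i$ has unit holding cost $h_i\ge0$ and initial inventory $I_i^0\ge0$. Customer $i$ has maximum inventory level $U_i\ge I_i^0$. In period $t$, the supplier receives $r_{0t}\ge 0$ units and customer $i$ consumes $r_{it}\ge0$ units. Stockouts are forbidden.

The fleet $K$ consists of $|K|\ge n$ vehicles of capacity $Q$. We scale quantities so that $Q=1$. Routes start and end at the supplier, and the routing costs $c_{ij}\ge0$ satisfy the triangle inequality. In [6] they are also symmetric. Our upper bounds do not need symmetry, and all our instances are symmetric except one in Theorem 2. A direct shipment to $i$ costs $D_i=c_{0i}+c_{i0}$, and every route visiting $i$ costs at least $D_i$.

The split (SP) policy allows several vehicles to visit a customer in one period, while the unsplit (US) policy allows at most one. The optimal costs are $z^{\text{ML-SP}}$, $z^{\text{ML-US}}$, $z^{\text{OU-SP}}$ and $z^{\text{OU-US}}$. For ML we assume that ML-SP is feasible and that

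**(A)** $r_{it}\le Q$ for all $i\in N'$ and $t\in T$.

For OU we assume that

**(B)** filling every customer in every period by a direct shipment is feasible for OU-US.

Without some such condition the unsplit problem may have no solution. Neither condition bounds $U_i$. We call a bound *tight* if instances satisfying its hypotheses come arbitrarily close to it.

## 3 | MATHEMATICAL FORMULATION

A *trip* $v$ is a route operated in a period $t(v)$. It has cost $c_v$ and delivers $q_{iv}\ge0$ units to each customer $i$ that it visits, with $\sum_i q_{iv}\le1$. Let $x_{it}$ be the total quantity delivered to $i$ in period $t$. Capital letters denote cumulative quantities, so $X_{it}=\sum_{u\le t}x_{iu}$ and $R_{it}=\sum_{u\le t}r_{iu}$. The inventory levels at the end of period $t$ are

$$I_i^t=I_i^0+X_{it}-R_{it}\quad(i\in N'),\qquad I_0^t=I_0^0+R_{0t}-\sum_{i\in N'}X_{it}.$$

Put $P_{i0}=0$ and $P_{it}=U_i-I_i^0+R_{i,t-1}$ for $t\in T$. The inventory constraints are

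$$R_{it}-I_i^0\le X_{it}\le P_{it},\qquad \sum_{i\in N'}X_{it}\le I_0^0+R_{0t}.\tag{1}$$

The OU policy also requires $X_{it}=P_{it}$ whenever $i$ is visited in period $t$. The cost of a solution is $C+J$, where $C=\sum_v c_v$ is the routing cost and $J=\sum_{t\in T}\sum_{i=0}^n h_iI_i^t$ is the inventory cost.

The next lemma bounds the effect of postponing or advancing deliveries.

**Lemma 1.** *Let $x$ satisfy (1) with inventory cost $J$. Let $y\ge0$ be other delivery quantities, with cumulative values $Y_{it}$, and let $\alpha,\beta\ge1$.*

*(a) If $R_{it}-I_i^0\le Y_{it}\le X_{it}$ and $h_0\le\alpha h_i$ for all $i\in N'$ and $t\in T$, then $y$ satisfies (1) and has inventory cost at most $\alpha J$.*

*(b) If $y$ satisfies (1), and $Y_{it}\ge X_{it}$ and $h_i\le\beta h_0$ for all $i\in N'$ and $t\in T$, then $y$ has inventory cost at most $\beta J$.*

*Proof.* Let $\Delta_{it}=|X_{it}-Y_{it}|$, and let $I$ denote the inventory levels under $x$. In (a), feasibility is immediate and $\Delta_{it}\le I_i^t$. The cost changes by
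$$\sum_{i,t}(h_0-h_i)\Delta_{it}\le(\alpha-1)\sum_{i,t}h_iI_i^t\le(\alpha-1)J.$$
In (b), $\sum_i\Delta_{it}\le I_0^t$. The cost changes by
$$\sum_{i,t}(h_i-h_0)\Delta_{it}\le(\beta-1)\sum_th_0I_0^t\le(\beta-1)J.\qquad ■$$

## 4 | WORST-CASE ANALYSIS

In each upper bound, we turn an optimal split solution of cost $C+J$ into an unsplit solution. We schedule at most one delivery per customer and period, and assign it to exactly one route. Routes skip the customers that are not assigned to them, which does not increase their cost. Empty routes are dropped, so at most $n$ vehicles are used in any period.

### 4.1 | Maximum level policy with nondecreasing demands

We begin with a construction that needs only (A) and is used again in Section 4.2. Fix an optimal solution of ML-SP and put $x_{it}=0$ for $t>H$.

For each customer $i$, cut the periods $1,2,\dots$ into consecutive intervals. An interval starting at $s$ ends at the first $e\ge s$ such that $\sum_{u=s}^e x_{iu}\le e-s+1$. Discard the intervals with no delivery and call the others *blocks*. A block $B$ has a customer $i_B$, a first period $s_B$, a last period $e_B$, a length $m_B=e_B-s_B+1$ and a total quantity $x_B$. By construction,

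$$\sum_{u=s_B}^t x_{i_Bu}>t-s_B+1\quad(s_B\le t<e_B),\qquad m_B-1<x_B\le m_B.\tag{2}$$

The *remainder* of $B$ is $a_B=x_B-m_B+1\in(0,1]$.

The *standard schedule* $y$ delivers a full load to $i_B$ in periods $s_B,\dots,e_B-1$ and the remainder in period $e_B$. Deliveries after period $H$ are omitted. This schedule satisfies $R_{it}-I_i^0\le Y_{it}\le X_{it}$, as required in Lemma 1(a). Indeed, $Y_{it}=X_{it}$ at the end of every interval. Before the end of a block, $Y_{it}\le X_{it}$ by (2), and full loads cover the demand by (A).

To route these deliveries, we use the cycle elimination argument of Dror and Trudeau [7]. We apply it to whole blocks, so that it acts across periods.

**Lemma 2.** *There are numbers $f_{Bv}\ge0$, indexed by blocks and trips, such that:*

*(i) $\sum_v f_{Bv}=x_B$ for every block, and $\sum_B f_{Bv}\le1$ for every trip;*

*(ii) $f_{Bv}>0$ only if $v$ visits $i_B$ and $s_B\le t(v)\le e_B$;*

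*(iii) the bipartite graph with edges $\{B,v\}$ for $f_{Bv}>0$ is a forest.*

*Proof.* The quantities of the split solution satisfy (i) and (ii). If their graph has a cycle, alternately add and subtract the same amount along it until some edge reaches zero. This preserves all sums in (i) and creates no edge. Repeat until no cycle remains. ■

The numbers $f$ need not describe a feasible delivery schedule. We use them only to allocate vehicle capacity.

As in the rounding of Lenstra et al. [9], root each tree of the forest, choosing a trip as its root. A block $B$ of degree $d_B$ then has one parent and $d_B-1$ children, all of which are trips. By (2) and (i), $d_B\ge m_B$. Call $B$ *critical* if $d_B=m_B$ and $e_B\le H$. Every neighbor $v$ of a critical block satisfies

$$f_{Bv}\ge x_B-(m_B-1)=a_B.\tag{3}$$

We allow ourselves two sets of routes.

- **Direct shipments.** Each block $B$ may use $d_B-1$ direct shipments to $i_B$, in any periods. Charge one to each child $v$, noting that $D_{i_B}\le c_v$. A trip has at most one parent, so the total cost is at most $C$.
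- **Original trips.** Each trip $v$ is operated in period $t(v)$ and may carry up to $f_{Bv}$ units for each adjacent block $B$. This respects its capacity and costs at most $C$ in total.

A noncritical block has at most $d_B-1$ deliveries within the horizon, so its direct shipments suffice. A critical block needs exactly one more delivery. The following theorem shows that, for nondecreasing demands, an original trip can always make it.

**Theorem 1.** *Assume (A), $h_0\le\alpha h_i$ with $\alpha\ge1$, and $r_{i1}\le\dots\le r_{iH}$ for each $i\in N'$. Then*
$$\frac{z^{\text{ML-US}}}{z^{\text{ML-SP}}}\le\max\{2,\alpha\},$$
*and the bound is tight, even for constant demands.*

*Proof.* Consider a critical block $B$ and write $i,s,e,m$ for $i_B,s_B,e_B,m_B$. Let $v$ be a neighbor maximizing $\varphi=f_{Bv}$, and let $\tau=t(v)$. Then $x_B/m\le\varphi\le1$, and $\varphi\ge a_B$ by (3).

If $\tau=e$, trip $v$ carries the remainder. If $\tau<e$, change the standard schedule by setting
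$$y_{i\tau}=\varphi,\qquad y_{ie}=a_B+1-\varphi\le1,$$
and let $v$ make the delivery of period $\tau$. This lowers $Y_{it}$ for $\tau\le t<e$ and leaves it unchanged elsewhere, so we only have to exclude stockouts in those periods.

The split solution has no stockout in period $e$, and demands are nondecreasing. Hence
$$m\,r_{is}\le\sum_{u=s}^e r_{iu}\le I_i^{s-1}+x_B\le m\,(I_i^{s-1}+\varphi).$$
By this inequality and (A), the new inventory in a period $t$ with $\tau\le t<e$ is
$$I_i^{s-1}+\varphi+(t-s)-\sum_{u=s}^t r_{iu}\ \ge\ I_i^{s-1}+\varphi-r_{is}\ \ge\ 0.$$

In both cases, the other $m-1$ deliveries of $B$ use its direct shipments. Lemma 1(a) now gives $z^{\text{ML-US}}\le2C+\alpha J$, which proves the bound.

Two instances, adapted from [2, 6], show tightness. In the first, $H=1$ and there are no holding costs. An even number $n$ of customers share a location at distance 1 from the supplier, which has ample stock. Each has $I_i^0=0$ and $U_i=r_{i1}=\frac12+\frac1n$. The unsplit cost is $2n$ and the split cost is $n+2$.

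In the second, $H=|K|=2$ and there is one customer. Let $r_{11}=r_{12}=1$, $U_1=I_0^0=2$, $I_1^0=r_{0t}=0$, $h_1=1$, $h_0=\alpha$ and $c_{01}=c_{10}=\epsilon$. Delivering both units in period 1 costs $1+4\epsilon$. The only unsplit schedule costs $\alpha+4\epsilon$. The ratio tends to $\alpha$ as $\epsilon\to0$. ■

### 4.2 | Maximum level policy with arbitrary demands

If demand can fall, a customer may need a full load now and very little later. The unsplit solution must then pay separately for the full loads and for the small remainders. The next lemma builds instances of this kind. We write $\mathrm{TSP}(S)$ for the minimum cost of a route visiting all customers in $S$.

**Lemma 3.** *Let routing costs be given, and give each customer $i$ a type $\ell_i\in\{0,\dots,H-1\}$. Let $N_\ell$ be the set of customers of type $\ell$. Let $\mathcal R$ be a family of routes that visits all customers and satisfies the following conditions:*

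- *It consists of one initial route and, for each customer $i$, of $\ell_i$ further routes that visit $i$ and are said to be owned by $i$. Each of these routes has exactly one owner.*
- *The customers of positive type can be ordered so that each is visited by the initial route or by a route owned by an earlier customer.*

*Then there is an instance with these routing costs, satisfying (A) and without holding costs, in which*
$$z^{\text{ML-SP}}\le\sum_{v\in\mathcal R}c_v,\qquad z^{\text{ML-US}}\ge\sum_{i\in N'}\ell_iD_i+\sum_{\ell=0}^{H-1}\mathrm{TSP}(N_\ell).$$

*Proof.* Customer $i$ has demand 1 in periods $1,\dots,\ell_i$, demand $1/n$ in period $\ell_i+1$, and no demand afterwards. Set $I_i^0=0$ and $U_i=\ell_i+1/n$. The supplier initially holds the total demand, and $|K|=\max\{n,|\mathcal R|\}$.

Every nonempty set $S$ of customers is visited by at least $1+\sum_{i\in S}\ell_i$ routes of $\mathcal R$. This is clear if all its members have type 0. Otherwise, count the routes owned by its members and one more route through its earliest member of positive type. The total demand of $S$ over the horizon is at most this number. By the max-flow min-cut theorem, $\mathcal R$ can deliver all demands in period 1.

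In an unsplit solution, customer $i$ must receive a full load in each of the periods $1,\dots,\ell_i$. The vehicles making these deliveries serve nobody else and cost at least $\sum_i\ell_iD_i$. In period $\ell+1$, every customer of type $\ell$ needs a further delivery. The routes making those deliveries have not yet been counted, and by the triangle inequality they cost at least $\mathrm{TSP}(N_\ell)$. ■

The following theorem gives the general bound.

**Theorem 2.** *Assume (A) and $h_0\le\alpha h_i$ for each $i\in N'$, with $\alpha\ge1$. Then*
$$\frac{z^{\text{ML-US}}}{z^{\text{ML-SP}}}\le\max\Big\{\frac{11}4,\alpha\Big\}.$$
*The bound is tight if $\alpha\ge11/4$. If routing costs may be asymmetric, it is tight for every $\alpha\ge1$, even for $H=3$.*

*Proof.* Use the standard schedule and the two sets of routes of Section 4.1, at a cost of at most $2C$. The direct shipments make all deliveries of noncritical blocks and the full loads preceding the remainders of critical blocks. For the remainder of a critical block $B$ there are three cases.

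1. *Some neighbor $v$ has $t(v)=e_B$.* By (3), the original trip $v$ can carry the remainder. This covers all critical blocks of length 1.
2. *There is no such neighbor and $m_B\ge3$.* Use one more direct shipment. Since $B$ has at least two children, its cost is at most half their total cost.
3. *There is no such neighbor and $m_B=2$.* Call $B$ a *link*. Its two neighbors both run in period $e_B-1$.

If a trip $v$ is adjacent to some links, we may repeat its route in period $t(v)+1$. By (3) and Lemma 2(i), this single route can carry the remainders of all those links. It therefore suffices to repeat a set of trips containing a neighbor of every link.

Give a trip depth 0 if it is a root or if its parent is not a link. Otherwise, its depth is one more than that of the parent of that link. Let $C_0$ and $C_1$ be the total costs of the trips of even and odd depth, so that $C_0+C_1=C$.

Every link has one neighbor of each parity, so Case 3 costs at most $\min\{C_0,C_1\}$. The children of the blocks in Case 2 have depth 0, so that case costs at most $C_0/2$. The additional cost is therefore at most

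$$\min\{C_0,C_1\}+\frac{C_0}2\ \le\ \frac{C_0+3C_1}4+\frac{C_0}2\ =\ \frac34\,C.\tag{4}$$

Together with Lemma 1(a), this gives $z^{\text{ML-US}}\le\frac{11}4C+\alpha J$.

We now turn to tightness. The second instance of Theorem 1 approaches $\alpha$. To approach $11/4$, let $H=3$ and $k\ge1$. Take $k$ customers $\xi_1,\dots,\xi_k$ of type 2, $2k$ customers $\eta_1,\dots,\eta_{2k}$ of type 1, and $4k+1$ customers of type 0. Give the supplier type $-1$. For $i\ne j$, put $c_{ij}=0$ if $j$ has a smaller type than $i$, and $c_{ij}=1$ otherwise.

These costs satisfy the triangle inequality, with $D_i=1$ and $\mathrm{TSP}(N_\ell)=|N_\ell|$. A route visiting at most one customer of each type, in decreasing order of type, costs 1. Choose $4k+1$ such routes as follows:

- The initial route visits $\xi_1$.
- The two routes owned by $\xi_j$ also visit $\eta_{2j-1}$ and $\eta_{2j}$, respectively.
- Each $\eta_j$ owns one route. For $j<k$, the route owned by $\eta_{2j}$ also visits $\xi_{j+1}$.
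- In addition, each route visits a different customer of type 0.

Lemma 3 applies with the order $\xi_1,\eta_1,\eta_2,\xi_2,\eta_3,\eta_4,\dots$, and gives
$$\frac{z^{\text{ML-US}}}{z^{\text{ML-SP}}}\ge\frac{4k+(4k+1)+2k+k}{4k+1}\to\frac{11}4\qquad\text{for }k\to\infty.\qquad ■$$

The next theorem shows that most of this loss also occurs with symmetric costs, and it settles the case of two periods.

**Theorem 3.** *Let routing costs be symmetric.*

*(a) Under the assumptions of Theorem 2, if $H=2$, then $z^{\text{ML-US}}/z^{\text{ML-SP}}\le\max\{5/2,\alpha\}$, and the bound is tight.*

*(b) Over instances satisfying (A) and without holding costs, the supremum of this ratio is at least $43/16$ for $H=3$, and at least $2+4237/6095>2.695$ for $H=4$.*

*Proof.* If $H=2$, no critical block has length 3 or more. The additional cost in (4) is then at most $\min\{C_0,C_1\}\le C/2$, which proves the bound in (a). The second instance of Theorem 1 has $H=2$ and approaches $\alpha$. All remaining claims follow from one construction.

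*The network.* Let $L=H-1$ and define
$$\Lambda=\prod_{\ell=1}^L(2\ell+1),\qquad\theta=\frac{\Lambda-1}{\Lambda+1},\qquad\mu=1+\theta.$$
Build a rooted tree of customers with $p$ stages, numbered $g=0,\dots,p-1$ from the top. Each stage consists of $L$ levels, whose nodes have types $L,L-1,\dots,1$ from top to bottom. A node $i$ of type $\ell$ in stage $g$ has *height* $\rho_i=\mu^{\ell-1}\Lambda^{-g}$, and the supplier has height 0. Since $\mu^L<2^L<\Lambda$, the height of a parent is at least $\mu$ times that of its child.

A node of type $\ell$ has $2\ell+1$ downward edges. They lead to distinct children, except in the last level, where they are parallel edges to the supplier. The root has one extra edge to the supplier. The length of an edge is the difference between the heights of its ends.

Place a customer of type 0 at the midpoint of every edge, and let $c$ be the shortest path metric. Then $D_i=2\rho_i$ for every tree node. Let $W$ be the total length of all edges.

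*The routes.* At each tree node, mark one downward edge. A *descent* starts along a downward edge and then follows marked edges to the supplier. A node $i$ of type $\ell$ has $2\ell$ descents that start with an unmarked edge. Pair them to form the $\ell$ routes owned by $i$, each of length $D_i$. The initial route consists of the extra edge and the descent starting with the root's marked edge.

Every edge lies on exactly one route, so
$$W=D_{\rm root}+\sum_i\ell_iD_i.$$
A tree node other than the root lies on the route containing the edge to its parent. That route is either initial or owned by a proper ancestor. Hence Lemma 3 applies, with tree nodes ordered from top to bottom, and $z^{\text{ML-SP}}\le W$.

*The tours.* We use the standard bound from disjoint balls. If $c_{0i}\ge\sigma_i$ and $c_{ij}\ge\sigma_i+\sigma_j$ for all distinct $i,j\in S$, then $\mathrm{TSP}(S)\ge2\sum_{i\in S}\sigma_i$. For type 0, taking $\sigma_i$ to be half the length of the edge containing $i$ gives $\mathrm{TSP}(N_0)\ge W$.

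For type $\ell\ge1$, take $\sigma_i=\theta\rho_i\le c_{0i}$. Consider distinct $i,j\in N_\ell$ with $\rho_i\ge\rho_j$.

- If they lie in different stages, then $\rho_i\ge\Lambda\rho_j$, so $c_{ij}\ge\rho_i-\rho_j\ge\theta(\rho_i+\rho_j)$.
- If they lie in the same stage, a path between them passes through the supplier or through the parent of $i$. Its length is at least $2\rho_i$ or $2(\mu-1)\rho_i$, respectively, and both are at least $\sigma_i+\sigma_j$.

Therefore $\mathrm{TSP}(N_\ell)\ge\theta\sum_{i\in N_\ell}D_i$.

*The ratio.* In every stage, the values $D_i$ of the nodes of type $\ell$ sum to $2w_\ell$, where
$$w_\ell=\mu^{\ell-1}\prod_{j=\ell+1}^L(2j+1).$$
Thus $W=D_{\rm root}+2p\sum_\ell\ell w_\ell$, and Lemma 3 gives
$$\frac{z^{\text{ML-US}}}{z^{\text{ML-SP}}}\ge\frac{2W-D_{\rm root}+2p\,\theta\sum_\ell w_\ell}{W}\to2+\theta\,\frac{\sum_\ell w_\ell}{\sum_\ell\ell w_\ell}\qquad\text{for }p\to\infty.$$
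The limit takes the following values.

| $H$ | $\theta$ | $w_1,\dots,w_L$ | Limit |
|---|---|---|---|
| 2 | $1/2$ | $1$ | $5/2$ |
| 3 | $7/8$ | $5,\ 15/8$ | $43/16$ |
| 4 | $52/53$ | $35,\ 735/53,\ 11025/2809$ | $2+4237/6095$ |

This proves (b) and completes the proof of (a). ■

For $H=2$, these instances have $U_i\le(1+1/n)Q$. The bound 2 proved in [6] for $U_i\le Q$ therefore fails as soon as storage may exceed a vehicle load by any fixed fraction, even without holding costs.

### 4.3 | Order-up-to level policy

Under OU, we remove a large delivery by adding earlier visits. Stock then moves from the supplier to the customers, so the relevant holding cost condition is reversed. The routing estimate below has the same form as the tour partitioning bound of Altinkemer and Gavish [1]: the original routes plus twice the cost weighted by load.

**Theorem 4.** *Assume (B) and $h_i\le\beta h_0$ for each $i\in N'$, with $\beta\ge1$. Then*
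$$\frac{z^{\text{OU-US}}}{z^{\text{OU-SP}}}\le\max\{3,\beta\},$$
*and the bound is tight, even for constant demands and symmetric routing costs.*

*Proof.* By (B),
$$0\le P_{it}-P_{i,t-1}\le1,\qquad\sum_{i\in N'}P_{it}\le I_0^0+R_{0t}.\tag{5}$$
Fix an optimal solution of OU-SP. Suppose that it visits $i$ in period $t$, and let $s$ be the previous period in which it does so, with $s=0$ if there is none. Then $x_{it}=P_{it}-P_{is}$.

Choose $s=t_0<t_1<\dots<t_p=t$, with $p$ minimum, such that each increment $P_{it_j}-P_{it_{j-1}}$ is at most 1. Such a sequence exists by (5). Delivering these increments in periods $t_1,\dots,t_p$ follows the OU policy.

Do this for every $i$ and every period in which $i$ is visited. The resulting schedule has $X_{it}\le Y_{it}\le P_{it}$ for all $i$ and $t$. By (5) it satisfies (1), and by Lemma 1(b) its inventory cost is at most $\beta J$.

To route the schedule, consider again the increments replacing $x_{it}$. Let $\kappa_{it}$ be the cost of a cheapest trip visiting $i$ in period $t$. By minimality of $p$, any two consecutive increments sum to more than 1. Put $b_{it}=0$ if $p$ is even, and let $b_{it}$ be the last increment if $p$ is odd. Deliver the first $2\lfloor p/2\rfloor$ increments by direct shipments. Grouping them in pairs shows that they cost at most $2(x_{it}-b_{it})\kappa_{it}$. Assign $b_{it}$ to the chosen cheapest trip.

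Suppose that trip $v$ is assigned a total quantity $\lambda_v$. Pack its deliveries, without splitting, into as few copies of $v$ as possible. Any two copies together carry more than 1, so there are at most $\max\{1,2\lambda_v\}\le1+2\lambda_v$ copies. All copies of all trips therefore cost at most $C+2\sum_{i,t}b_{it}\kappa_{it}$. The total routing cost is at most
$$C+2\sum_{i,t}x_{it}\kappa_{it}\ \le\ C+2\sum_vc_v\sum_iq_{iv}\ \le\ 3C.$$
Hence $z^{\text{OU-US}}\le3C+\beta J$.

We now show that the value 3 is approached. Let $k\ge2$, $m=2k-1$, $H=2m$ and $\delta=1/(12k^2)$. There is one large customer with constant demand $\frac12+\delta$, and there are $2k$ small customers with constant demand $\delta$. Each small customer is at distance 1 from the supplier and from the large customer. All other distances are 2.

Writing $r_i$ for the demand of $i$, set $U_i=I_i^0=mr_i$. There are no holding costs, $|K|=n$, and the supplier initially holds the total demand. Condition (B) holds.

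A split solution fills all customers once, in period $m+1$, using $k$ trips of cost 4. Each trip visits a small customer, the large customer and another small customer, and delivers a $1/k$ share of the large customer's quantity. Its load is
$$\frac mk\Big(\frac12+\delta\Big)+2m\delta\ \le\ 1-\frac1{2k}+6k\delta\ =\ 1.$$
Thus $z^{\text{OU-SP}}\le4k$.

In any solution, every customer must be visited in some period after $m$. The routes of those periods cost at least $4k$, because they visit all small customers. If an unsplit solution skips the large customer in a period $t\ge2$, filling that customer later requires at least $1+2\delta$ units, which is impossible. The large customer must therefore be visited in each of the periods $2,\dots,m$, at a further cost of at least $4(m-1)$. Hence
$$\frac{z^{\text{OU-US}}}{z^{\text{OU-SP}}}\ge\frac{4k+4(2k-2)}{4k}=3-\frac2k\to3\qquad\text{for }k\to\infty.$$

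Finally, we show that $\beta$ is approached. Take one customer, two vehicles, $H\ge2$ and $\epsilon=1/H^2$. Let $r_{1t}=\epsilon$, $r_{0t}=0$, $I_1^0=(H-1)\epsilon$, $U_1=I_0^0=1+(H-1)\epsilon$, $h_0=1$, $h_1=\beta$ and $c_{01}=c_{10}=1$. Then $P_{1t}=1+(t-1)\epsilon$, and (B) holds.

Filling the customer only in period $H$, with both vehicles, costs at most $H+4+3\beta$. An unsplit solution needs at least one visit, and its first visit must be in period 1 because $P_{1t}>1$ for $t\ge2$. The customer then holds at least $1-\epsilon$ units in every period. Therefore
$$\frac{z^{\text{OU-US}}}{z^{\text{OU-SP}}}\ge\frac{\beta H(1-\epsilon)}{H+4+3\beta}\to\beta\qquad\text{for }H\to\infty.\qquad ■$$

For $k=3$, the first instance has seven customers, ten periods and a ratio of at least $7/3$. It is a counterexample to Theorem 2 of [6] as stated there. The second instance shows that no constant bound holds for OU if both storage and holding costs are unrestricted. The argument of [6] remains valid when $U_i\le Q$ for all customers.

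## 5 | CONCLUSIONS

Under (A) for ML and (B) for OU, and with a sufficient fleet, large storage does not by itself make unsplit deliveries arbitrarily expensive. The ratio can be unbounded only if holding costs are arbitrarily unbalanced, and the harmful direction is opposite for the two policies. Large storage does, however, break the single-period factor 2. With equal holding costs, the worst-case ratio under OU is 3. Under ML it remains 2 for nondecreasing demands, is $5/2$ for two periods, and is $11/4$ in general when asymmetric routing costs are allowed. The upper-bound proofs are constructive and apply to any feasible split solution, so they can also convert heuristic solutions.

One gap remains. For ML with symmetric routing costs, arbitrary demands, an unrestricted horizon and $\alpha<11/4$, we have shown only that the worst-case ratio lies between $\max\{2.695,\alpha\}$ and $2.75$. Future research could determine its exact value, and study how the bounds change for Euclidean routing costs.
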